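# How accurately can a non-convex scenario solution be certified?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The violation probability of a non-convex scenario solution is usually certified through the length of a support sub-sample. In degenerate problems, such certificates can be too large by a factor close to the sample size $N$. This paper determines how much accuracy can be recovered without a test set. We consider independent, identically distributed scenarios and consistent decision rules, which include all programs solved to global optimality with a fixed tie-break order. Our certificate estimates how many support sub-samples there are. It requires $O(N^2)$ calls to the solver and holds with confidence $1-\beta$ for every distribution. If the true violation is at most an unknown $v$ at sample sizes between $N/2$ and $N$, up to exponential tails on the scale $1/N$, then the certificate has mean $O(vL/\ln L+L/N)$, where $L\approx\ln(1/\beta)+\ln\ln N$. In a high-confidence, small-violation regime, the factor $L/\ln L$ is asymptotically optimal among certificates based on support sub-samples, and within a factor of two of optimal among all certificates. The loss is governed by the probability that different new scenarios move the solution to the same place. The same quantity yields a two-sided theory of the violation for degenerate problems.**

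Keywords: Scenario approach, non-convex optimization, degeneracy, sample compression, distribution-free certification.

## I. Introduction and goal of the paper

A main attraction of the scenario approach is that one set of data serves both to make a decision and to assess its reliability. Campi, Garatti and Ramponi [1] showed that a valid assessment is possible without convexity. A valid assessment can still be very pessimistic, and this paper asks how close to the truth it can be.

Let $\delta^{(1)},\delta^{(2)},\dots$ be independent *scenarios*, drawn from a set $\Delta$ according to an unknown probability $\mathsf P$. Each $\delta$ specifies a subset $\Theta_\delta$ of a decision space $\Theta$, and $\theta$ *satisfies* $\delta$ if $\theta\in\Theta_\delta$. A rule $\mathcal A$ maps every finite list of scenarios, including the empty one, to a decision. We write $\theta_n^*=\mathcal A(\delta^{(1)},\dots,\delta^{(n)})$, and $N$ is the number of scenarios available. The symbols $\mathbb P$ and $\mathbb E$ refer to the scenarios together with any auxiliary randomization. Measurability is assumed throughout.

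All results use the following form of the consistency property of [5], [6].

**Assumption 1:** For all finite lists $S$ and $X$:

1. $\mathcal A(S)$ does not depend on the order of $S$;
2. $\mathcal A(S)$ satisfies every scenario in $S$;
3. if $\mathcal A(S)$ satisfies every scenario in $X$, then $\mathcal A(S,X)=\mathcal A(S)$. □

**Example 1 (Optimization):** Consider
$$\min_{\theta\in\Theta}f(\theta)\quad\text{subject to }\theta\in\Theta_{\delta^{(i)}},\quad i=1,\dots,n,\tag{1}$$
with ties broken by a fixed total order on $\Theta$. If the solution always exists, then Assumption 1 holds, whatever $f$, $\Theta$ and $\Theta_\delta$ are. Local solvers, which are allowed in [1], need not satisfy the assumption. □

**Definition 1:** The *violation* of $\theta$ is $\mathsf V(\theta)=\mathsf P\{\delta:\theta\notin\Theta_\delta\}$. We write $V_n=\mathsf V(\theta_n^*)$. □

**Definition 2:** For $T\subseteq[N]=\{1,\dots,N\}$, let $\theta_T$ be the decision obtained from the scenarios indexed by $T$. The set $T$ is a *support sub-sample* if $\theta_T=\theta_N^*$. An index $j\in T$ is a *support scenario of $T$* if $\theta_{T\setminus\{j\}}\ne\theta_T$. □

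Two facts follow directly from Assumption 1:

- **(F1)** $T$ is a support sub-sample if and only if $\theta_T$ satisfies all scenarios in $[N]\setminus T$.
- **(F2)** Every superset of a support sub-sample is a support sub-sample.

### A. Goal of the paper

**Definition 3:** A *certificate* at level $\beta\in(0,1)$ is a possibly randomized function $\tilde\varepsilon\in[0,1]$ of the $N$ scenarios such that $\mathbb P\{V_N>\tilde\varepsilon\}\le\beta$ for every $\mathsf P$. It is *support-based* if it depends on the data only through the family of index sets that are support sub-samples, and is valid for every rule satisfying Assumption 1. □

A general certificate may exploit full knowledge of the program, while a support-based one only needs a solver. We seek a certificate that is small whenever the violation is small, whatever the reason. We also seek the limits that no certificate can overcome.

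### B. Discussion on existing results

For convex programs, the violation is bounded a priori through the number of variables [2], [3]. Non-convex programs admit a priori bounds under a finite VC dimension [8], [9]. A posteriori certificates were introduced in [4] under *non-degeneracy*, meaning that there is almost surely a unique inclusion-minimal support sub-sample. In that case its length $s$ gives both upper and lower bounds, and $V_N$ is close to $s/N$ [5].

Non-convex problems are often degenerate. For them, [1] proved an upper bound in terms of $s$. Garatti and Campi [6] improved it to the root $\varepsilon(s)$ of
$$\frac\beta N\sum_{r=1}^{N-s}\frac{\binom{N-r}{s}}{\binom Ns}(1-\varepsilon)^{-r}=1,\tag{2}$$
with $\varepsilon(N)=1$. The standard certificate of [1] corresponds to keeping only the last term of the sum. Calafiore [7] recently found the exact worst-case failure probability of nondecreasing length-based certificates for programs of the form (1). The information carried by the length is thus well understood.

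These results do not say that the certificate is close to the violation. Both certificates above are at least $s/N$, because the ratio of binomials in (2) is at most $(1-s/N)^r$. Under degeneracy, $s/N$ can be of order $1/\ln N$ while the violation is $O(\ln N/N)$, as Section IV shows.

### C. The approach of this paper

A degenerate problem may have no short support sub-sample and yet have very many long ones. We use their number in place of their length, and obtain the following results under Assumption 1.

1. The mean of the new certificate is controlled by moments of the true violation at smaller sample sizes (Theorem 2). Any exponential-tail bound on those violations is recovered automatically, up to a factor depending on $\beta$ and, doubly logarithmically, on $N$ (Corollary 1).
2. A factor of order $\ln(1/\beta)/\ln\ln(1/\beta)$ is unavoidable, even for a certificate designed for one known finite program (Theorem 3). In degenerate problems, the design scenarios therefore cannot always replace a test set.
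3. Degeneracy can be quantified by *coincidence probabilities*. When they are small, the certificate is accurate to first order (Corollary 2), with a margin that cannot in general be reduced (Theorem 4). They also determine when the number of support scenarios estimates the violation (Theorems 5 and 6).

Several tools are borrowed. The validity proof is elementary: it averages the compression argument of [1], [10] over sub-samples, as in PAC-Bayesian compression bounds [11]. The counting procedure is Knuth's estimator [12], and the expected counts are computed in the manner of [13], [14]. The model in Theorem 4 comes from the literature on unseen features [17]. Theorem 5 is related to the leave-one-out expansion of [18] and the variance formula for Poisson hulls [19]. Limits of data-dependent bounds for real-valued losses were studied in [20].

### D. Structure of the paper

Section II states the certificate, its accuracy and the impossibility results, and Section III proves them. Section IV gives two examples. Section V treats two-sided evaluations.

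## II. Certification results

### A. The certificate

Set $T_0=[N]$ and $q_0=1$. For $r=0,\dots,N-1$:

1. Count the support scenarios of $T_r$, and call their number $k^{(r)}$.
2. Set $q_{r+1}=q_r\left(1-\frac{k^{(r)}}{N-r}\right)$.
3. If $k^{(r)}=N-r$, set all remaining $q$'s to zero and stop. Otherwise, obtain $T_{r+1}$ by removing a uniformly chosen non-support scenario from $T_r$.

This takes $O(N^2)$ calls to $\mathcal A$. The number $q_r$ is an unbiased estimate of $\bar q_r$, the fraction of sub-samples of length $N-r$ that are support sub-samples.

Before seeing the data, choose positive weights $\beta_1,\dots,\beta_N$ with sum $\beta$. Define
$$\hat\varepsilon=\sup\Big\{\varepsilon\in[0,1):\ \sum_{r=1}^N\beta_r\,q_r\,(1-\varepsilon)^{-r}\le1\Big\}.\tag{3}$$

**Theorem 1:** Under Assumption 1, $\mathbb P\{V_N>\hat\varepsilon\}\le\beta$ for every $\mathsf P$. □

The weights enter our estimates only through
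$$L=\max_{1\le r\le N}\ln\frac1{r\beta_r}.$$
*Uniform* weights $\beta_r=\beta/N$ give $L=\ln(N/\beta)$. *Harmonic* weights $\beta_r\propto1/r$ give
$$\ln(1/\beta)\le L\le\ln(1/\beta)+\ln(1+\ln N).$$

**Remark 1:** Let $s$ be the length of the support sub-sample at which the procedure ends. By (F2), $k^{(r)}\le s$ for all $r$, so $q_r\ge\binom{N-r}{s}/\binom Ns$. With uniform weights, therefore, $\hat\varepsilon\le\varepsilon(s)$ on every run.

Replacing $q_r$ with $\bar q_r$ gives a deterministic certificate, to which Theorems 1 and 2 also apply. With uniform weights, it never exceeds $\varepsilon(s)$ even when $s$ is the length of a shortest support sub-sample. □

### B. Accuracy

**Definition 4:** Let $S$ consist of $n$ scenarios, and let $x_1,\dots,x_i$ be $i$ further independent scenarios. The *coincidence probabilities* are
$$\mu_{n,i}=\mathbb P\{\mathcal A(S,x_1)=\dots=\mathcal A(S,x_i)\ne\mathcal A(S)\}.$$
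We abbreviate $\mu_i=\mu_{N-i,i}$. □

A new scenario changes the decision exactly when it is violated. Hence
$$\mu_1=\mathbb EV_{N-1},\qquad \mu_i\le\mathbb E\big[V_{N-i}^{\,i}\big].\tag{4}$$
In a non-degenerate problem, $\mu_i=0$ for $i\ge2$ (see Section III-B). At the other extreme, equality holds in (4) when all violated scenarios send the solution to the same runner-up.

Let $\varphi(x)=x-\ln(1+x)$. This function is convex and increasing on $[0,\infty)$. Since $\ln(2+2y)\le1+y$ for $y\geq 0$,
$$\varphi^{-1}(y)\le y+\ln(2+2y).\tag{5}$$

**Theorem 2:** Under Assumption 1, for every $\mathsf P$ and every $\lambda\in(0,1)$,
$$\mathbb E\hat\varepsilon\le\frac{\varphi^{-1}\big(L+\Lambda(\lambda)\big)}{\lambda N},\tag{6}$$
where
$$\Lambda(\lambda)=N\mu_1\ln\frac1{1-\lambda}+\frac1{1-\lambda}\sum_{i=2}^N\binom Ni\mu_i\lambda^i.$$
□

The user needs neither $\lambda$ nor the $\mu_i$ to compute $\hat\varepsilon$. The same is true of the parameters in the next two corollaries. The first places no restriction on degeneracy.

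**Corollary 1:** Let Assumption 1 hold and $L\ge3$. Suppose that, for the actual $\mathsf P$, there are $d>0$ and $c\ge1$ such that
$$\mathbb P\Big\{V_n>\frac{d+cx}{N}\Big\}\le e^{-x}\qquad\text{for all }x>0,\quad N/2\le n<N.\tag{7}$$
Then
$$\mathbb E\hat\varepsilon\le C_L\,\frac LN\,\max\Big\{\frac d{\ln L},\,4c\Big\},\tag{8}$$
where $C_L\le4$ depends only on $L$, and $C_L\to1$ as $L\to\infty$. □

Condition (7) is the usual form of an a priori bound. For finite $\Theta$, it holds with $d=2\ln|\Theta|$ and $c=2$. For constraints of VC dimension $D\geq 1$, it holds with $d=O(D\ln N)$ and $c=O(1)$ [9]. It may also hold only because the particular $\mathsf P$ is favorable, and (8) applies equally.

**Corollary 2:** Let Assumption 1 hold. Suppose that, for some $v>0$ and $w\ge0$,
$$\mu_1\le v,\qquad\mu_i\le\frac{i!}{2}\,v\,w^{i-1}\quad(2\le i\le N).$$
Put $h=w+1/N$ and $\ell=\ln(2+4L+2v/h)$. Then
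$$\mathbb E\hat\varepsilon\le\mathbb EV_{N-1}+\Big(1+\frac\ell L\Big)\Big(\sqrt{2vhL}+hL\Big).\tag{9}$$
□

The margin in (9) has the form that a test set of $1/h$ fresh scenarios would give. For non-degenerate problems, $w=0$ and this number is $N$. In general it is $N/(1+Nw)$. For $L\geq 1$, the margin is $o(v)$ whenever $hL=o(v)$.

### C. What no certificate can do

**Theorem 3:** Fix integers $N,m\ge1$ and numbers $\alpha,\beta,v\in(0,1)$. Put $\pi=1-\alpha-\beta(m/\alpha)^m$.

**(a)** There is a program (1), with $\Theta$ and $\Delta$ finite, with the following property. For every certificate $\tilde\varepsilon$ at level $\beta$ for this program, there is a $\mathsf P$ under which $V_n\le v$ almost surely for all $n$, and yet
$$\mathbb P\{\tilde\varepsilon\ge1-(1-v/2)^m\}\ge\pi.$$

**(b)** For every support-based certificate $\tilde\varepsilon$ at level $\beta$, there are a finite program (1) and a $\mathsf P$ under which $V_n\le v$ almost surely for all $n$, and yet
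$$\mathbb P\{\tilde\varepsilon\ge1-(1-v)^m\}\ge\pi.$$
□

To compare this with Corollary 1, write $b=\ln(1/\beta)$, use harmonic weights, and consider the regime
$$b\to\infty,\qquad\ln\ln N=o(b),\qquad Nv\ge4\ln L,\qquad\frac{vb}{\ln b}\to0.\tag{10}$$

**Corollary 3:** In regime (10), every problem that satisfies Assumption 1 and has $V_n\le v$ almost surely for all $n$ obeys
$$\mathbb E\hat\varepsilon\le(1+o(1))\,v\,\frac{\ln(1/\beta)}{\ln\ln(1/\beta)}.$$
In the worst case over these problems, no support-based certificate has a leading constant below $1$, and no certificate has one below $1/2$. □

By comparison, $N$ fresh test scenarios would certify $(1+o(1))v$ as soon as $Nv/b\to\infty$.

The next theorem concerns the margin in Corollary 2.

**Theorem 4:** Fix $\beta\in(0,1)$, $w>0$ and positive integers $N,M,\kappa$. Put $\nu=M(1+w)^{-N}$ and $v=\nu w$. There is a program (1) such that, for every certificate $\tilde\varepsilon$ at level $\beta$, some $\mathsf P$ satisfies $\mu_i\le vw^{i-1}$ for $1\le i\le N$ and
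$$\mathbb P\{\tilde\varepsilon<1-(1+w)^{-\kappa}\}\le\frac{2\beta}{\mathbb P\{\mathrm{Poisson}(\nu)\ge\kappa\}}.\tag{11}$$
□

**Remark 2:** Let $b\to\infty$ with $b=o(\nu)$ and $v^3=o(wb)$. Fix $\zeta\in(0,1)$ and take $\kappa=\lceil\nu+(1-\zeta)\sqrt{2\nu b}\rceil$. By moderate deviations, the Poisson tail in (11) is $e^{-(1-\zeta)^2b(1+o(1))}$. Also, $1-(1+w)^{-\kappa}\ge\kappa w-(\kappa w)^2$. Thus, with probability eventually at least $1-\beta^\zeta$,
$$\tilde\varepsilon\ge v+(1-\zeta-o(1))\sqrt{2vwb}.$$
If in addition $Nw\to\infty$ and $L+\ell\sim b$, this matches the margin in (9), including its constant. □

## III. Proofs

### A. Proof of Theorem 1

Fix the sample. By (F2), a sequence of $r$ distinct indexes can be the first $r$ removals if and only if its complement is a support sub-sample. Its probability is then $\prod_{l<r}(N-l-k^{(l)})^{-1}$. Multiplying this by the corresponding $q_r$ gives $(N-r)!/N!$. Runs with fewer than $r$ removals have $q_r=0$. Summing over sequences, the conditional mean of $q_r$ is $\bar q_r$.

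Now fix $T$ with $|T|=N-r$. By (F1), given the scenarios in $T$, the set $T$ is a support sub-sample with probability $(1-\mathsf V(\theta_T))^r$. On that event, $V_N=\mathsf V(\theta_T)$. With the convention $0\cdot\infty=0$,
$$\mathbb E\big[\mathbf 1\{T\text{ is a support sub-sample}\}\,(1-V_N)^{-r}\big]\le1.$$
Averaging over $T$ and summing with the weights $\beta_r$ gives
$$\mathbb E\sum_{r=1}^N\beta_rq_r(1-V_N)^{-r}\le\beta.$$
If $V_N>\hat\varepsilon$, the sum exceeds $1$. Markov's inequality concludes the proof. □

### B. Proof of Theorem 2

Define
$$Q=\sum_{r=0}^N\binom Nr\lambda^r(1-\lambda)^{N-r}q_r.$$

*Step 1: from $Q$ to the certificate.* Let $0<\varepsilon<\hat\varepsilon$ and $r\ge1$. For $1\le l\le r$, we have $q_l\ge q_r$ and $\beta_l\ge e^{-L}/r$. Hence (3) gives
$$1\ge\frac{e^{-L}q_r}{r}\sum_{l=1}^r(1-\varepsilon)^{-l}=\frac{e^{-L}q_r}{(1-\varepsilon)^r}\cdot\frac{1-(1-\varepsilon)^r}{r\varepsilon}.$$
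Since $(1-\varepsilon)^r\le1/(1+r\varepsilon)$, it follows that
$$q_r\le e^L(1+r\varepsilon)(1-\varepsilon)^r.$$
This also holds for $r=0$. Substituting in $Q$,
$$Q\le e^L\big[(1-\lambda\varepsilon)^N+\lambda N\varepsilon(1-\varepsilon)(1-\lambda\varepsilon)^{N-1}\big]\le e^L(1+\lambda N\varepsilon)e^{-\lambda N\varepsilon}.$$
Letting $\varepsilon\uparrow\hat\varepsilon$, we obtain
$$\varphi(\lambda N\hat\varepsilon)\le L-\ln Q.\tag{12}$$

*Step 2: the procedure in continuous time.* Give each scenario an independent exponential clock of rate $1$. When its clock rings, remove the scenario unless it is a support scenario of the current sub-sample.

By (F2), a support scenario remains one at all later stages. Thus no removable scenario still present has had its clock ring. By memorylessness, the sequence of removals has the same law as in Section II-A. Given this sequence and the sample, the waiting times are independent exponentials with rates $N-r-k^{(r)}$, where $k^{(N)}=0$.

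Let $R_t$ be the number of removals by time $t$. Put $K_t=k^{(R_t)}$ and $\tau=\ln\frac1{1-\lambda}$. Conditionally on the sample and the sequence, the density of exactly $r$ removals in $[0,\tau]$, at prescribed times, is
$$\prod_{l<r}(N-l-k^{(l)})\,\exp\Big(-\int_0^\tau(N-R_t-K_t)\,dt\Big).$$
Multiplying by $\exp(-\int_0^\tau K_t\,dt)$ gives $q_r$ times the corresponding density for the process in which every ring causes a removal. That density integrates to $\binom Nr\lambda^r(1-\lambda)^{N-r}$. Therefore $Q$ is the conditional mean of $\exp(-\int_0^\tau K_t\,dt)$, and Jensen's inequality gives
$$\mathbb E[-\ln Q]\le\int_0^\tau\mathbb EK_t\,dt.\tag{13}$$

*Step 3: counting obstructions.* Call $B\subseteq[N]$ *blocking* if $T=[N]\setminus B$ is not a support sub-sample. By (F2), a nonempty $B$ is an inclusion-minimal blocking set exactly when
$$\theta_{T\cup\{j\}}=\theta_N^*\ne\theta_T\qquad\text{for all }j\in B.$$
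If the decisions $\theta_{T\cup\{j\}}$, $j\in B$, all coincide, their common value satisfies all $N$ scenarios, so it equals $\theta_N^*$ by (F1). A given set of size $i$ is therefore minimal blocking with probability $\mu_i$. (Under non-degeneracy, minimal blocking sets are singletons, so $\mu_i=0$ for $i\ge2$.)

Let $Z$ be the set removed by time $t$, and let $j$ be a current support scenario. Then $Z\cup\{j\}$ is blocking and $Z$ is not. Hence some minimal blocking set $B$ has $j\in B$ and $B\setminus\{j\}\subseteq Z$. In particular, all clocks in $B\setminus\{j\}$ have rung. The clocks are independent of the sample, so counting the pairs $(B,j)$ gives
$$\mathbb EK_t\le\sum_{i=1}^N i\binom Ni\mu_i\,(1-e^{-t})^{i-1}.$$
The integral
$$\int_0^\tau i(1-e^{-t})^{i-1}dt=\int_0^\lambda\frac{ix^{i-1}}{1-x}\,dx$$
equals $\tau$ for $i=1$, and is at most $\lambda^i/(1-\lambda)$ for every $i$. By (13), $\mathbb E[-\ln Q]\le\Lambda(\lambda)$. Taking expectations in (12) and using the convexity of $\varphi$ proves (6).

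For the deterministic certificate of Remark 1, $Q$ is replaced by its conditional mean given the sample. This cannot increase $\mathbb E[-\ln Q]$. □

### C. Proofs of Corollaries 1 and 2

Since $\ln\frac1{1-\lambda}\le\frac\lambda{1-\lambda}$,
$$\Lambda(\lambda)\le\frac1{1-\lambda}\sum_{i=1}^N\binom Ni\mu_i\lambda^i.\tag{14}$$

For Corollary 1, let $\lambda\le1/(4c)$ and let $X$ be exponential with mean $1$. By (4) and (7), $\binom Ni\mu_i\le\mathbb E(d+cX)^i/i!$ for $i\le N/2$. These terms of the sum in (14) total at most
$$\mathbb Ee^{\lambda(d+cX)}-1=\frac{e^{\lambda d}}{1-c\lambda}-1.$$
The terms with $i>N/2$ total at most $2^N4^{-N/2}=1$. Thus $\Lambda(\lambda)\le\frac{16}9e^{\lambda d}\le2e^{\lambda d}$.

Take $\lambda=\min\{1/(4c),\,a\ln L/d\}$ with $a\in(0,1]$. Then (6) gives (8) with
$$C_L=\inf_{0<a\le1}\frac{\varphi^{-1}(L+2L^a)}{aL}\geq 1.$$
For $L\ge3$ we have $\varphi(4L)\ge3L$, so $a=1$ shows $C_L\le4$. For fixed $a<1$, the ratio tends to $1/a$, so $C_L\to1$. □

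For Corollary 2, let $u=\lambda N<1/h$. We use
$$\ln\frac1{1-\lambda}\le\lambda+\frac{\lambda^2}{2(1-\lambda)},\qquad\binom Ni\lambda^i\le\frac{u^i}{i!},\qquad(1-\lambda)(1-uw)\ge1-uh.$$
These give
$$\Lambda(\lambda)\le u\mu_1+\frac{vu^2/N}{2(1-\lambda)}+\frac{vwu^2}{2(1-\lambda)(1-uw)}\le u\mu_1+\frac{vhu^2}{2(1-uh)}.$$
Choose $u=1/(h+z)$ with $z=\sqrt{vh/(2L)}$. The last fraction equals $Lzu\le L$, so $L+\Lambda(\lambda)\le2L+v/h$. By (5) and (6),
$$\mathbb E\hat\varepsilon\le\mu_1+(L+\ell)(h+z)+Lz.$$
Since $2Lz=\sqrt{2vhL}$, inequality (9) follows. □

### D. Proofs of Theorem 3 and Corollary 3

Fix $p\in(0,1)$, and put $\rho=(1-p)^N$ and $M=\lceil\alpha/(m\rho)\rceil$. Take $m$ disjoint groups of $M$ symbols each. Scenarios and decisions are sets of symbols, and $\theta$ satisfies $\delta$ when $\theta\cap\delta=\varnothing$. The decisions are:

- the pairs of symbols from one group, with cost $0$;
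- the *transversals*, which contain one symbol from each group, with cost $1$;
- the empty set, with cost $2$.

Ties are broken by any fixed order.

Under $\mathsf P_0$, each symbol belongs to a scenario independently with probability $p$. For a transversal $a$, let $\mathsf P_a$ be the same law, except that the symbols of $a$ never occur. Write $\mathbb P_0$ and $\mathbb P_a$ for the corresponding laws of the experiment.

Under $\mathsf P_a$, we have $V_n\le2p$ almost surely for every $n$. Indeed, if some symbol outside $a$ is unseen, it forms a feasible pair with the symbol of $a$ in its group, so the solution is a pair. Otherwise the solution is $a$, whose violation is zero.

Let $G_a$ be the event that the symbols unseen in the $N$ scenarios are exactly those of $a$. Then
$$\mathbb P_a(G_a^c)\le m(M-1)\rho\le\alpha.\tag{15}$$
On $G_a$ the solution is $a$, and its violation under $\mathsf P_0$ is $\varepsilon_m=1-(1-p)^m$. For every event $F\subseteq G_a$, we have $\mathbb P_0(F)=\rho^m\mathbb P_a(F)$. The events $G_a$ are disjoint, so validity under $\mathsf P_0$ implies
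$$\beta\ge\rho^m\sum_a\mathbb P_a\big(G_a\cap\{\tilde\varepsilon<\varepsilon_m\}\big).$$
There are $M^m$ transversals, and $M\rho\ge\alpha/m$. Hence some $a$ satisfies
$$\mathbb P_a\big(G_a\cap\{\tilde\varepsilon<\varepsilon_m\}\big)\le\beta(m/\alpha)^m.\tag{16}$$
Taking $p=v/2$ in (15) and (16) proves (a).

For (b), take $p=v$ and choose $a$ as in (16). Consider a second program with the same scenarios and the same notion of satisfaction. Its decisions are the single symbols outside $a$, with cost $0$, and the empty set, with cost $1$. Under $\mathsf P_a$, all its decisions have violation at most $v$.

On $G_a$, the two programs have the same support sub-samples, namely those in which every symbol outside $a$ appears. A support-based certificate thus behaves identically on both. Inequalities (15) and (16) carry over to the second program, proving (b). □

The upper bound in Corollary 3 is (8) with $d=Nv$ and $c=1$, since $L\sim b$. For the lower bounds, take $m=\lfloor b/\ln b\rfloor$ and $\alpha=(\ln b)^{-1/2}$. Then
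$$m\ln\frac m\alpha\le b-\frac{b\ln\ln b}{2\ln b},$$
so $\pi\to1$. Since $mv\to0$, the two thresholds in Theorem 3 are asymptotic to $mv/2$ and $mv$. □

### E. Proof of Theorem 4

Let scenarios and decisions be finite subsets of $[0,1]$. Minimize $|\theta|$ subject to $\delta^{(i)}\subseteq\theta$, so that the solution is the union of the scenarios. Put $p=w/(1+w)$. For a finite set $A$, let $\mathsf P_A$ include each point of $A$ independently with probability $p$.

The event defining $\mu_i$ requires some point to be absent from $N-i$ given scenarios and present in the other $i$. If $|A|\le M$, therefore,
$$\mu_i\le M(1-p)^{N-i}p^i=vw^{i-1}.$$

Now draw $A$ as a Poisson process of intensity $M$ on $[0,1]$, and then draw the scenarios from $\mathsf P_A$. By Poisson thinning, the number $U$ of unseen points of $A$ is Poisson with mean $\nu$ and is independent of the scenarios. Moreover, $V_N=1-(1+w)^{-U}$. Averaging the validity condition over $A$ gives
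$$\beta\ge\mathbb P\{U\ge\kappa\}\;\mathbb P\{\tilde\varepsilon<1-(1+w)^{-\kappa}\}.$$
A Poisson variable with integer mean $M$ has median $M$, so $\mathbb P\{|A|\le M\}\ge1/2$. Some $A$ with $|A|\le M$ therefore satisfies (11). □

## IV. Examples

### A. A landscape with many wells

Figure 1 of [1] shows a program in which each constraint shuts off a better region. A finite version has $\Theta=\{1,\dots,J+1\}$, $f(\theta)=\theta$ and $\Theta_\delta=\Theta\setminus\{\delta\}$, with $\delta$ uniform on $\{1,\dots,J\}$. The violation never exceeds $1/J$.

With probability at least $1-Je^{-N/J}$, all values of $\delta$ are observed. Every support sub-sample then has length at least $J$, and the certificates of [1], [6] are at least $J/N$.

On the other hand, (4) gives $\mu_i\le J^{1-i}(1-1/J)^{N-i}$. By (14) and the binomial theorem,
$$\Lambda(1/2)\le2Je^{-N/(2J)}.$$

Take $J=1000$, $N=10^4$, $\beta=10^{-6}$ and uniform weights. With probability above $95\%$, the length-based certificates are at least $10\%$. Inequalities (5) and (6) give $\mathbb E\hat\varepsilon\le0.82\%$, although $\hat\varepsilon$ uses no knowledge of $\Theta$.

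For $N=\lceil2J\ln J\rceil$, the length-based certificates are at least of order $1/\ln N$ with probability tending to one, while $\mathbb E\hat\varepsilon=O(L/N)$.

### B. Unseen symbols

In Section V-C of [1], the decision is the set of observed symbols, and the violation is the probability of a new symbol. The shortest support sub-sample has one element per distinct symbol. For the uniform law on $N$ symbols, $s/N\to1-1/e$, while the violation tends to $1/e$.

Here a minimal blocking set consists of all occurrences of one symbol. At most $N/2$ such sets have two or more elements, so, for every distribution,
$$\Lambda(\lambda)\le\lambda N\mu_1+\frac{N\lambda^2}{1-\lambda}.$$
Put $L'=L+\ln(1+N)$. Since $\hat\varepsilon\le1$, inequality (6) implies $\lambda N\,\mathbb E\hat\varepsilon\le L'+\Lambda(\lambda)$. Taking $\lambda=\sqrt{L'/N}$ when this is at most $1/2$ gives
$$\mathbb E\hat\varepsilon\le\mathbb EV_{N-1}+3\sqrt{L'/N},$$
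and the bound is trivial otherwise. The general certificate thus attains, up to logarithms, the additive accuracy of bounds designed for the Good–Turing estimator [15], [16].

## V. Two-sided evaluations under degeneracy

Let $k_n$ be the number of support scenarios of the first $n$ scenarios. Under non-degeneracy, $k_n$ is also the length of the minimal support sub-sample, and $k_n/n$ estimates $V_n$ [5]. Under degeneracy the two counts differ. The next identity gives the error of $k_n/n$ in general.

**Theorem 5:** Under Assumption 1, there are numbers $D_n$ with $|D_n|\le\mathbb EV_n$ such that, for all $n\ge2$,
$$\mathbb E\Big(V_n-\frac{k_n}n\Big)^2=\mu_{n-1,2}+\mathbb E\frac{k_n(n-k_n)}{n^2(n-1)}+D_n-D_{n-1}.\tag{17}$$
Consequently, if $N\ge2$ and $\mathbb EV_n\le v$ for $N-1\le n<2N$, then
$$\Bigg|\frac1N\sum_{n=N}^{2N-1}\mathbb E\Big(V_n-\frac{k_n}n\Big)^2-\frac1N\sum_{n=N}^{2N-1}\mu_{n-1,2}\Bigg|\le\frac{4v}N.\tag{18}$$
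□

When $Nv\to\infty$, the average mean-square error is thus $o(v^2)$ *if and only if* the average coincidence probability is $o(v^2)$.

*Proof:* Let $S$ consist of $n-1$ scenarios, and let $x,y$ be two more. Let $I$ and $J$ indicate that $\mathcal A(S)$ violates $x$ and $y$, respectively. Let $I'$ indicate that $\mathcal A(S,y)$ violates $x$, and $J'$ that $\mathcal A(S,x)$ violates $y$.

By Assumption 1, $J=0$ implies $I'=I$, and $I=0$ implies $J'=J$. Also, $I'=J'=0$ if and only if $\mathcal A(S,x)=\mathcal A(S,y)$. Therefore
$$(I-I')(J-J')=\mathbf 1\{\mathcal A(S,x)=\mathcal A(S,y)\ne\mathcal A(S)\}.\tag{19}$$

Define
$$A_n=\mathbb EV_n^2,\qquad B_n=\mathbb E\frac{V_nk_n}n,\qquad C_n=\mathbb E\frac{k_n(k_n-1)}{n(n-1)}.$$
By exchangeability, $\mathbb E[IJ]=A_{n-1}$, $\mathbb E[I'J]=\mathbb E[IJ']=B_n$ and $\mathbb E[I'J']=C_{n+1}$. Thus (19) gives
$$\mu_{n-1,2}=A_{n-1}-2B_n+C_{n+1}.$$
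Expanding the square,
$$\mathbb E\Big(V_n-\frac{k_n}n\Big)^2=A_n-2B_n+C_n+\mathbb E\frac{k_n(n-k_n)}{n^2(n-1)}.$$
This proves (17) with $D_n=A_n-C_{n+1}$.

Exchangeability also gives $\mathbb Ek_{n+1}/(n+1)=\mathbb EV_n$. Hence both $A_n$ and $C_{n+1}$ lie in $[0,\mathbb EV_n]$, and $|D_n|\le\mathbb EV_n$. On averaging (17), the differences telescope and contribute at most $2v/N$ in absolute value. The second term on the right is at most $v/(N-1)\le2v/N$. This proves (18). □

If the probability of each individual move of the solution is known to be bounded, a lower bound holds at a single sample size and with high confidence.

**Theorem 6:** Let Assumption 1 hold and $N\ge3$. Suppose that, for $N-1\le n<2N$, almost surely,
$$\mathsf P\{\delta:\mathcal A(\delta^{(1)},\dots,\delta^{(n)},\delta)=\theta\}\le w\qquad\text{for every }\theta\ne\theta_n^*.\tag{20}$$
Put $h=w+1/N$ and $L_0=\ln(N/\beta)$. With probability at least $1-\beta$,
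$$V_N\ge\min\Bigg\{\frac12,\ \frac{k_N}N-4\sqrt{\frac{k_N}N\,hL_0}\Bigg\}.$$
□

*Proof:* For $1\le r\le N$, let $F_r$ be the event that $\theta_N^*$ satisfies the next $r$ scenarios. Equivalently, for each $N<n\le N+r$, scenario $n$ is not a support scenario of the first $n$. Given the unordered first $n$ scenarios and all later ones, this has probability $1-k_n/n$. Conditioning successively for $n=N+1,\dots,N+r$ gives
$$\mathbb E\Big[\mathbf 1_{F_r}\prod_{n=N+1}^{N+r}\Big(1-\frac{k_n}n\Big)^{-1}\Big]\le1.\tag{21}$$

Condition on the first $N$ scenarios, with $V_N\le1/2$, and on $F_r$. The next $r$ scenarios are then independent, each with law at most $2\mathsf P$.

A support scenario $j$ loses its status only if a new scenario moves the decision obtained without $j$ to $\theta_N^*$. By (20), this has probability at most $2w$ at each step. Writing $\xi=k_N/N$, each $k_n/n$ in (21) therefore has conditional mean at least
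$$y_r=\xi(1-2rh).$$
Apply Jensen's inequality to the exponential and then to $-\ln(1-x)$. With (21), this gives
$$\mathbb E\Big[\mathbf 1\{V_N\le\tfrac12\}\Big(\frac{1-V_N}{1-y_r}\Big)^r\Big]\le1.$$

Now use Markov's inequality, a union bound over $r$, and the inequality $\ln\frac{1-V}{1-y}\ge y-V$ for $0\le V\le y<1$. With probability at least $1-\beta$, either $V_N>1/2$ or
$$\xi-V_N\le2rh\xi+L_0/r\qquad\text{for all }1\le r\le N.$$
If $\xi\le16hL_0$, the claim is trivial. Otherwise $r=\lceil\sqrt{L_0/(2h\xi)}\rceil$ is at most $N$, and $h\xi\le1/16$ because $L_0\ge1$. This choice yields
$$\xi-V_N\le2\sqrt{2h\xi L_0}+2h\xi\le4\sqrt{h\xi L_0}.$$
□
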